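\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\def\CC{{\mathbb C}}
\def\EE{{\mathbb E}}
\def\KK{{\mathbb K}}
\def\OO{{\mathcal O}}

\title{Cut Rank Determines Which Feature Attribution Methods\\ Reduce to Expected Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values, Banzhaf values and all other cardinality-based power indices can be computed from a few expected values of the model. We characterize, up to quasi-polynomial factors, all linear attribution methods with this property, including power and interaction indices with arbitrary coalition weights. A method reduces to expected values in randomized quasi-polynomial time if and only if it can be evaluated in that time on products of single-feature functions and its cut rank is quasi-polynomial. The reduction comes from a worst-case algorithm for tensor decomposition. Given evaluation access to a tensor of order $n$ whose dimensions and flattening ranks are at most $w$, it writes the tensor as a sum of product tensors in time quasi-polynomial in $nw$. On models given by decomposable circuits, polynomial cut rank yields polynomial time.
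\end{abstract}

\section{Introduction}

\paragraph{Attribution from expected values.} A SHAP score is a sum over exponentially many coalitions. With independent features it is also a short linear combination of expected values of the model, so every algorithm for expectations gives one for SHAP. We determine which attribution methods admit such a reduction.

\paragraph{Linear attributions.} Let $N=\{1,\ldots,n\}$ index features with finite domains $\Omega_i$, and let $F$ be a real-valued model on $\Omega=\prod_i\Omega_i$. Fix an instance $e\in\Omega$ and a random feature vector $Y$, and write $\EE[F|S]$ for the expectation of $F(Y)$ given $Y_S=e_S$. A distribution $Q$ on the subsets of $N\setminus\{a\}$ defines the {\em power index}
$$I(F)=\sum_{S}Q(S)\big(\EE[F|S\cup\{a\}]-\EE[F|S]\big).$$
This is an example of a {\em linear attribution}, that is, a map $I(F)=\sum_{\omega}\kappa(\omega)F(\omega)$. Interaction indices are linear attributions too, as are marginal and conditional SHAP with dependent features.

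Each $X\subseteq N$ arranges the kernel $\kappa$ as a matrix with rows $\omega_X$ and columns $\omega_{N\setminus X}$. The {\em cut rank} of $I$ is the largest rank of these matrices. A {\em product model} is one of the form $\prod_iF_i(\omega_i)$.

\paragraph{Previous results.} Van den Broeck et al.\ \cite{VLSS} reduced SHAP to expected values under product distributions, and Arenas et al.\ \cite{ABBM} computed it on deterministic and decomposable circuits. Barcel\'o, Cominetti and Morgado \cite{BCM} extended the reduction to indices in which $Q(S)$ depends only on $|S|$, to those in which $Q$ is a product of Bernoulli laws, and to the corresponding interaction indices. Tensor representations of cardinality-based weights appear in \cite{HAJR}. Katar \cite{Kat} studies the cut ranks of the game being explained, whereas ours are those of the method.

\paragraph{Context.} The guiding question of \cite{BCM} concerns arbitrary $Q$: for which indices, and on which model classes, is the computation tractable? Their reductions use symmetry or independence to exhibit $Q$ as a signed mixture of Bernoulli laws. A general $Q$ comes with no such mixture. We need a criterion for its existence and an algorithm that finds it.

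\paragraph{Results on linear attributions.} Let $I$ have cut rank $w$.
\begin{itemize}
\item {\em Reduction.} From evaluations of $I$ on product models one can find, in time quasi-polynomial in $n$, $w$ and the domain sizes, an identity $I(F)=\sum_sc_s\,\EE[F(Z^s)]$ valid for all $F$, where each $Z^s$ has a product distribution (Theorem~\ref{th:upper}).
\item {\em Converse.} Every reduction that accesses the model through expected values takes time $\Omega(w/\log w)$, even if it is adaptive and randomized and the model is Boolean (Theorem~\ref{th:lower}).
\end{itemize}
Together these give the characterization in the abstract (Theorem~\ref{th:main}). On decomposable circuits the dependence on $w$ is polynomial (Theorem~\ref{th:circuits}).

\paragraph{Results on tensor decomposition.} The reduction rests on a general decomposition algorithm (Theorem~\ref{th:decomp}). Finding a shortest decomposition of a tensor is NP-hard \cite{Has}, and the worst-case algorithms of \cite{BSV,PSV,BS} take time at least exponential in its length. Ours allows a quasi-polynomially longer output, runs in quasi-polynomial time, and makes no genericity assumption. It needs only a bound on the cut rank, which never exceeds the tensor rank. In the language of \cite{Nis,RT}, it converts a multilinear read-once branching program that is narrow in every variable order into a diagonal one. See \cite{Shp} for the related comparison of Waring rank with its border version.

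\paragraph{Sources of the techniques.} Lemma~\ref{le:arcs} adapts the blow-up approach to Brian\c{c}on--Skoda theorems \cite{LT,EL}. Lemma~\ref{le:growth}(b) uses algebraic shifting \cite{Kal} and is related to rank concentration \cite{ASS}. Lemma~\ref{le:good} was suggested by the Eakin--Sathaye theorem \cite{ES}. Obtaining coordinates from evaluations is standard in automata learning \cite{BBBKV}.

\paragraph{Organization of the paper.} Section~\ref{sec:tensor} develops the decomposition algorithm, Section~\ref{sec:attr} applies it to attributions, and Section~\ref{sec:final} states what remains open.

\paragraph{Notations.} Each {\em site} $i\in N$ carries a finite-dimensional complex space $E_i$. Elements of $E_X=\bigotimes_{i\in X}E_i$ are {\em forms} on $X$. Forms on disjoint sets are multiplied by juxtaposition, and $x_X=\prod_{i\in X}x_i$ is a {\em product form}. A {\em tensor} is a linear functional $T$ on $E_N$, and a {\em product tensor} is a product of functionals on the $E_i$.

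For $f\in E_X$, the contraction $fT$ is the tensor $g\mapsto T(fg)$ on $N\setminus X$. If $fT=0$ we call $f$ a {\em relation}. The relations on $X$ form a space $K_X$, and multiples of relations are relations. Put $A_X=E_X/K_X$. The cut rank of $T$ is $\max_X\dim A_X$. The integer $\ell$ is always larger than a suitable absolute constant.

\section{Tensors of low cut rank}\label{sec:tensor}

Throughout this section $T\neq0$ has cut rank at most $2^\ell$, and
$$k=\ell^2,\qquad m=\ell^4,\qquad M=\ell^6,\qquad j=6\ell^8.$$
We first show that a product of $m$ forms is a relation if each factor passes certain power series tests. We then show that suitable tests are spanned by explicit product tensors. These become the terms of the decomposition.

We use three published facts.
\begin{itemize}
\item[(F1)] Complex projective varieties have projective resolutions of singularities. A birational morphism $\pi$ between smooth projective varieties satisfies $\pi_*\OO=\OO$ and $R^i\pi_*\OO=0$ for $i>0$ \cite{Hir}.
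\item[(F2)] Let a nonzero ideal sheaf on a smooth projective $k$-fold be generated by sections of an ample line bundle $L$. The divisor that it defines on its normalized blow-up has all coefficients at most $(L^k)$ \cite{EL}.
\item[(F3)] Let $\mathfrak b\subset\CC[[s,v]]$ be an ideal of finite colength. If $f^2\notin\mathfrak b$, some local $\CC$-algebra homomorphism to $\CC[[\xi]]$ gives $f$ smaller order than every element of $\mathfrak b$. This is the Brian\c{c}on--Skoda theorem in dimension two, combined with the valuative criterion for integral closure \cite{LT,HS}.
\end{itemize}

\subsection{From arcs to relations}

In this subsection $M$ of the sites, called {\em probes}, are two-dimensional. Let $R$ be the polynomial ring generated by their spaces, graded by $\mathbb N^M$.

Let $B$ be a set of $k$ probes and $X$ a set of non-probe sites. A {\em presentation} for $(B,X)$ consists of
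\begin{itemize}
\item a surjection $E_X\to\CC^r$ with $r\le2^\ell$ and kernel inside $K_X$, and
\item a matrix $\phi$ with $r$ rows and entries in $E_B\subset R$, which has a nonzero $r\times r$ minor and whose columns are images of relations on $B\cup X$.
\end{itemize}
Taking all relations gives a nonzero minor, because $2^k>2^\ell$ forces $K_B\ne0$.

An {\em arc} $\alpha$ is a tuple of linear maps $\alpha_b:E_b\to\CC[[t]]$, $b\in B$, each with a unit in its image. It is {\em short} if the cokernel of $\phi(\alpha)$ has length at most $2^{\ell^4}$. A form $P\in E_X$ is {\em $B$-null} if, for some presentation, its image lies in the $\CC[[t]]$-span of the columns of $\phi(\alpha)$ for every short arc.

\begin{lemma}\label{le:arcs}
Let $P_0,\ldots,P_k$ be $B$-null forms on disjoint sets with union $X$, and let $h\in R$ have degree $(k+1)1_B$. Then $hP_0\cdots P_k$ lies in the submodule of $R\otimes E_X$ generated by $K_{B\cup X}$.
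\end{lemma}

\begin{proof}
Let $\OO(i)$ be the line bundle of degree $(i,\ldots,i)$ on $(\mathbf P^1)^k$. View the presentation of $P_q$ as a map $\phi_q$ from a sum of copies of $\OO(-1)$ to $\OO^{r}$, and identify $P_q$ with its image in $\CC^r$.

Pass to the normalized blow-up of the ideal of maximal minors of $\phi_q$. Near any point one minor $\det\phi'$ generates this ideal. By Cramer's rule, $\phi'$ and $\phi_q$ have the same image there. The vector $\phi'^{-1}P_q$ can have poles only along the divisor of the ideal. By (F2), the coefficients of this divisor are at most $k!\,r^k\le2^{\ell^4}$. An arc transversal to a component at a general point is therefore short, which excludes a pole along that component. By normality, $P_q$ is locally in the image of $\phi_q$.

Choose a smooth projective birational model $V$ dominating these $k+1$ blow-ups. The complements $U_0,\ldots,U_k$ of $k+1$ general hyperplane sections form an affine cover of $V$. On $U_q$ we can write $P_q=\phi_q(s_q)$.

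Let $(\mathcal C_\bullet,\partial)$ be the tensor product of the two-term complexes $\phi_q$, twisted by $\OO(k+1)$. For $0\le i\le k+1$, the term $\mathcal C_i$ is a sum of copies of $\OO(k+1-i)$. By (F1), its global sections on $V$ are polynomials and its augmented \v{C}ech complex is exact.

For $J\subseteq\{0,\ldots,k\}$, replace $P_q$ by $s_q$ for each $q\in J$ in the product $hP_0\cdots P_k$. This gives a section of $\mathcal C_{|J|}$ on $\bigcap_{q\in J}U_q$. The sections with $|J|=i$ form a cochain $\xi^i$, and $\partial\xi^{i+1}=\check\delta\xi^i$. Starting from $\eta^{k+1}=0$, choose successively $\eta^k,\ldots,\eta^0$ with
$$\check\delta\eta^{i-1}=\xi^i-\partial\eta^i.$$
This is possible because each right side is a cocycle. Then $\eta^0$ is a global section of $\mathcal C_1$ with $\partial\eta^0=hP_0\cdots P_k$. The kernels of the surjections consist of relations, so this identity lifts to the claimed membership.
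\end{proof}

Lemma~\ref{le:arcs} uses each probe $k+1$ times, while $T$ has only one copy of it. The next lemma compares these degrees.

\begin{lemma}\label{le:growth}
Let $H$ be a graded $R$-module, finitely generated in degree zero.
\begin{itemize}
\item[(a)] Suppose its defining relations have degrees in $\{0,1\}^M$. Fix all coordinates of $\mathbf d$ but one, and let $g_s=\dim H_{\mathbf d}$ when that coordinate is $s$. Then $Dg_1\le g_D+(D-1)g_0$ for $D\ge1$.
\item[(b)] For each set $C$ of probes there is a list of $\dim H_{1_C}$ subsets $\sigma\subseteq C$, each of size at most $\log_2\dim H_{1_C}$, such that $\dim H_{\mathbf d}\le\sum_\sigma\prod_{b\in\sigma}d_b$ whenever $\mathbf d$ has support $C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The slice is a module over a polynomial ring in two variables, with $g_0$ generators and $2g_0-g_1$ linear relations. Hence $g_D\ge(D+1)g_0-D(2g_0-g_1)$.

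(b) Take a basis $(v_i)$ of $H_0$ and generic bases $x_b,y_b$ of the probes. Order the monomials of each degree lexicographically, first by $i$ and then by the exponents of the $x_b$. Call $(i,\sigma)$ {\em standard} if $v_ix_\sigma y_{C\setminus\sigma}$ is not spanned by smaller monomials. There are $\dim H_{1_C}$ standard pairs.

Suppose $(i,\sigma)$ is not standard and $b\in C\setminus\sigma$. By genericity, exchanging $x_b$ and $y_b$ preserves the rank of every set of these monomials. It sends monomials below $(i,\sigma)$ to monomials below $(i,\sigma\cup\{b\})$, so the latter is not standard either. Standard pairs are thus closed under shrinking $\sigma$, which bounds $|\sigma|$.

In degree $\mathbf d$, a monomial containing $v_i$ and exactly the variables $x_b$ with $b\in\sigma$ is divisible by $v_ix_\sigma y_{C\setminus\sigma}$. It is spanned by smaller monomials unless $(i,\sigma)$ is standard. Each pair accounts for $\prod_{b\in\sigma}d_b$ monomials.
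\end{proof}

\begin{lemma}\label{le:null}
Let $\mathcal B$ contain all but a fraction at most $2^{-k/4}$ of the $k$-sets of probes. If $P_1,\ldots,P_m$ are forms on disjoint sets that are $B$-null for every $B\in\mathcal B$, then $P_1\cdots P_mT=0$.
\end{lemma}

\begin{proof}
Suppose not. Put $D=k+1$, and group $2\ell D\le m$ of the forms into products $P^1,\ldots,P^{2\ell}$ of $D$ factors each. Let $T_r=P^1\cdots P^rT\ne0$, and let $X_r$ be the set of sites of $P^{r+1},\ldots,P^{2\ell}$.

Let $H^r$ be $R\otimes E_{X_r}$ modulo the submodule generated by the relations of $T_r$ on $C\cup X_r$, for all sets $C$ of probes. Let $\bar H^r$ be its quotient by the multiples of $P^{r+1}$. The component $H^r_{1_C}$ is isomorphic to the space of contractions $E_{C\cup X_r}T_r$. Therefore
$$1\le\dim H^r_{1_C}\le2^\ell,\qquad \dim\bar H^r_{1_C}=\dim H^r_{1_C}-\dim H^{r+1}_{1_C}.$$
By Lemma~\ref{le:arcs}, $H^r_{\mathbf d}=\bar H^r_{\mathbf d}$ whenever $\mathbf d\ge D1_B$ for some $B\in\mathcal B$.

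Set $\theta=1/(4\ell D)$ and $p_i=\frac12+i(D-1)\theta$ for $0\le i\le2\ell$. Let $h_{r,i}$ be the mean of $\dim H^r_{1_C}$ when $C$ contains each probe independently with probability $p_i$. For $r,i<2\ell$, draw the coordinates of $\mathbf d\in\{0,1,D\}^M$ independently, with
$$\Pr[d_b=D]=\theta,\qquad\Pr[d_b=1]=p_{i+1}-D\theta.$$
Applying Lemma~\ref{le:growth}(a) to one coordinate at a time gives $h_{r,i+1}\le\EE\dim H^r_{\mathbf d}$.

Since $M\theta\ge2k$, at least $k$ coordinates equal $D$ except with probability $e^{-k/4}$. A random $k$-subset of them is uniformly distributed. Thus $H^r_{\mathbf d}=\bar H^r_{\mathbf d}$ except with probability $2^{1-k/4}$. Lemma~\ref{le:growth}(b) always gives $\dim H^r_{\mathbf d}\le(2D)^\ell$, so the exceptional event contributes at most $0.1$ to the mean.

The support of $\mathbf d$ has density $p_i\ge\frac12$. Conditioned on the support, its coordinates are independent with mean at most $1+1/(2\ell)$. Applying Lemma~\ref{le:growth}(b) to $\bar H^r$, we get
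$$h_{r,i+1}\le0.1+e^{1/2}(h_{r,i}-h_{r+1,i}).$$
As $h_{r,i+1}\ge1$, this implies $h_{r,i}\ge h_{r+1,i}+\frac12h_{r,i+1}$. Iterating yields $h_{0,0}\ge(3/2)^{2\ell}>2^\ell$, a contradiction.
\end{proof}

\subsection{From near symmetry to product tensors}

Let $\KK$ be the field of complex Puiseux series in $t$, with its non-archimedean absolute value. A form over $\KK$ is {\em integral} if its coordinates have absolute value at most one.

An element of $E_X\otimes E_X$ is {\em antisymmetric at $i$} if exchanging the two copies of $E_i$ changes its sign. A linear map $\rho:E_X\to\CC[[t]]$ is {\em nearly symmetric modulo $t^\nu$} if $\rho\otimes\rho$ vanishes modulo $t^\nu$ on every element antisymmetric at $j$ or more sites. Given vectors $y_i\in E_i$, write $\rho[f]=\rho(fy_{X\setminus J})$ for a form $f$ on $J\subseteq X$.

\begin{lemma}\label{le:center}
Suppose $\rho$ vanishes on $K_X$, has a unit in its image, and is nearly symmetric modulo $t^\nu$, where $1\le\nu\le2^{\ell^4}$. Let the coordinates of $x_i,y_i\in E_i$, $i\in X$, be algebraically independent over the field generated by the coefficients of $\rho$. Then there is a form $g=\prod_{i\in J_0}(x_i-\zeta_iy_i)$, with $|J_0|\le2j$ and $\zeta_i\in\KK$, such that
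\begin{equation}\label{eq:center}
\rho\equiv\sum_{J_0\subseteq Z\subseteq X,\ |Z|\le\ell^{37}}\rho_Z\otimes\bigotimes_{i\in X\setminus Z}c_i\pmod{t^\nu}.
\end{equation}
Here $\rho_Z$ is a tensor on $Z$ over $\KK$, and $c_i(z)=\rho[gz]/\rho[g]$ for $z\in E_i$.
\end{lemma}

\begin{proof}
Put $m'=\ell^{20}$ and $\epsilon=|t|^\nu$, and define $\tau$ by $\tau^{5j(2m'+1)}=\epsilon$. By the choice of $y$, $|\rho[1]|=1$. For integral $\lambda_i$, let $\delta_i=\lambda_i\otimes y_i-y_i\otimes\lambda_i$. Near symmetry, applied to $\delta_J(f\otimes g)$, gives
\begin{equation}\label{eq:sym}
\Big|\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\rho[f\lambda_{J'}]\,\rho[g\lambda_{J\setminus J'}]\Big|\le\epsilon
\end{equation}
for $|J|=j$ and all integral forms $f,g$ on sites outside $J$.

Call $G\subseteq X$ {\em tame} if there are $\lambda_i=x_i-\zeta_iy_i$, $i\in G$, with $|\zeta_i|\le1$, such that
\begin{equation}\label{eq:tame}
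|\rho[f\lambda_J]|\le\max\Big(\tau^{3j},\ \max_{J'\subsetneq J}\tau^{|J\setminus J'|}\,|\rho[f\lambda_{J'}]|\Big)
\end{equation}
for every $j$-set $J\subseteq G$ and every integral $f$ outside $J$.

\medskip\noindent{\em Step 1: merging tame sets.} Let $G_1,G_2$ be disjoint tame sets. Among the subsets $J$ of their union with $|J|\le3j$, take a smallest maximizer $J_0$ of $|\rho[\lambda_J]|/\tau^{|J|}$. The empty set has value one. By \eqref{eq:tame}, $J_0$ has fewer than $j$ elements in each of $G_1,G_2$. With $g=\lambda_{J_0}$ and $G=(G_1\cup G_2)\setminus J_0$, maximality gives
\begin{equation}\label{eq:peak}
|\rho[g]|\ge\tau^{2j},\qquad|\rho[g\lambda_J]|\le\tau^{|J|}|\rho[g]|\quad(J\subseteq G,\ |J|\le j).
\end{equation}
Dividing \eqref{eq:sym} by $\rho[g]$ shows that $G$ is tame. The merge loses at most $2j-2$ sites.

\medskip\noindent{\em Step 2: any $\ell^{30}$ sites contain a tame set of size $2j$.} Put $s=t^{1/(2m'+1)}$ and $\Lambda=\CC[s]/(t^\nu)$. Define an auxiliary tensor $T^*$ whose probes are the given sites, with formal bases $x_i,y_i$. It has $m'+1$ further sites with space $\Lambda$. Its value on $(f,p_0,\ldots,p_{m'})$ is the coefficient of the highest nonzero power of $s$ in $\Lambda$, taken in $\rho[f]p_0\cdots p_{m'}$.

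A flattening with the probes $C$ on one side factors through $A_C\otimes\Lambda$. Hence $T^*$ has cut rank at most $2^\ell(2m'+1)\nu\le2^{\ell^5}$. Contracting $m'$ copies of $\Lambda$ with $s^{2\nu}$ leaves a nonzero tensor. By Lemma~\ref{le:null} with $\ell^5$ in place of $\ell$, there is a set $B$ of $\ell^{10}\ge3j$ probes for which $s^{2\nu}$ is not $B$-null.

Use the presentation given by all relations in $E_B\otimes\Lambda$. These are closed under multiplication by $s$. Along some short arc, with parameter $v$, their span therefore defines an ideal of finite colength in $\CC[[s,v]]$ that omits $s^{2\nu}$. Apply (F3) to $s^\nu$, and express $\xi$ as a Puiseux series in $s$. We obtain values $\alpha_i(x_i),\alpha_i(y_i)\in\KK$, with maximum absolute value one for each $i\in B$, such that every relation $h$ satisfies $|h(\alpha)|\le|s|^\nu=\tau^{5j}$.

Take a $j$-set $J\subseteq B$ and a complex form $f$ outside $J$. Apply $\rho[f\,\cdot\,]$ to the first copy in $\prod_{i\in J}(x_i\otimes y_i-y_i\otimes x_i)$. By near symmetry the result is a relation of $T^*$. Multiplying by a form on $B\setminus J$ with unit value at $\alpha$, we find
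$$\Big|\rho\Big[f\prod_{i\in J}\big(\alpha_i(y_i)x_i-\alpha_i(x_i)y_i\big)\Big]\Big|\le\tau^{5j}.$$
This extends to integral $f$ by linearity. If all $i\in J$ had $|\alpha_i(y_i)|<1$, the left side would equal one for $f=1$. So at least $2j$ sites of $B$ have $|\alpha_i(y_i)|=1$. They form a tame set with $\zeta_i=\alpha_i(x_i)/\alpha_i(y_i)$.

\medskip\noindent{\em Step 3: all directions.} By Steps 1 and 2, a largest tame set misses fewer than $\ell^{30}$ sites. Merge it with the empty set to obtain $J_0,g,G$ satisfying \eqref{eq:peak}. For $i\in G$ we have $|c_i(x_i)-\zeta_i|\le\tau$, so \eqref{eq:peak} remains true with $\lambda_i=x_i-c_i(x_i)y_i$.

Let $\mathbb F\subset\CC$ be generated by the coefficients of $\rho$ and the coordinates of all $y_i$ and of the $x_i$ with $i\in J_0$. The residue field of $\mathbb L=\mathbb F((t))(\zeta_i:i\in J_0)$ has transcendence degree at most $2j$ over $\mathbb F$. Go through $G$ in order, and discard $i$ if the coordinates of $x_i$ are algebraically dependent over this residue field extended by the earlier coordinates. At most $2j$ sites are discarded.

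The remaining coordinates are algebraically independent over the residue field. A polynomial over $\mathbb L$, evaluated at them, thus has the absolute value of its largest coefficient. Apply this to $c_i$ and to the multilinear maps
$$(z_i)_{i\in J}\mapsto\rho\Big[g\prod_{i\in J}(z_i-c_i(z_i)y_i)\Big].$$
It follows that each $c_i$, $i\in G$, is integral, and that \eqref{eq:peak} holds for {\em all} integral $\lambda_i\in\ker c_i$. Also $|X\setminus G|\le\ell^{30}+4j$.

\medskip\noindent{\em Step 4: full precision.} Let $\mu(p)$ be the supremum of $|\rho[f\lambda_J]|$ over $p$-sets $J\subseteq G$, integral $\lambda_i\in\ker c_i$ and integral $f$ outside $J$. Put $\mu(p)=0$ if $p>|G|$. By \eqref{eq:sym} and \eqref{eq:peak}, $\mu(j)\le\tau$.

For disjoint $J,J_1\subseteq G$ of sizes $2j$ and $p$, multiply the identity
$$\lambda_J\otimes y_J=\prod_{i\in J}(\delta_i+y_i\otimes\lambda_i)$$
by $f\lambda_{J_1}\otimes1$ and apply $\rho[\cdot]\otimes\rho[\cdot]$. Each term of the expansion contains $j$ factors $\delta_i$ or $j$ factors $y_i\otimes\lambda_i$. Hence $\mu(p+2j)\le\max(\epsilon,\tau\mu(p))$, and $\mu(p)\le\epsilon$ for $p\ge10j^2(2m'+1)=O(\ell^{36})$.

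Finally, at each $i\in G$ split the argument $z$ of $\rho$ as $c_i(z)y_i+(z-c_i(z)y_i)$. Terms that use the second summand at $10j^2(2m'+1)$ or more sites vanish modulo $t^\nu$. The others give \eqref{eq:center}.
\end{proof}

\subsection{The decomposition algorithm}

Let $T$ be a rational tensor whose cut rank and site dimensions are at most $w$. Take $\ell=O(\log(2nw))$ with $2^\ell\ge nw$, and fix rational coordinates on the spaces $A_X$. We describe the construction with real Gaussian parameters and replace them by integers afterwards.

\begin{enumerate}
\item Put $\gamma=1/(6\ell^6)$ and divide $[0,1)$ into cells of length $\gamma/n^2$. Assign each site to an independent uniform cell. Let $N'$ be the sites in the first half, ordered by cell with ties broken arbitrarily. Divide the other half into $M$ segments of length $\gamma$ and $m$ segments of length $2k\gamma$. Their sites form the {\em blocks} $N_1,\ldots,N_M$ and the {\em pads} $C_1,\ldots,C_m$.

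\item Draw independent Gaussian vectors $x_i,y_i\in E_i$. Replace each block by a probe whose two basis vectors act as $x_{N_b}$ and $y_{N_b}$. The resulting tensor $T'$ has cut rank at most $w$.

\item For each $k$-set $B$ of probes, each interval $S$ of $N'$ and each $q\le m$, put $X=S\cup C_q$. Let the columns of $\phi$ be a basis of the kernel of the multiplication map
$$(\CC^2)^{\otimes B}\otimes A_X\longrightarrow A_{X\cup\bigcup_{b\in B}N_b}.$$
Since $2^k>w$, this is a presentation for $T'$. Draw a Gaussian matrix $\Pi$ such that $\phi\Pi$ is square. Each row $\varrho(u)$ of the adjugate of $\phi(u)\Pi$ is a tensor on $X$, of degree at most $w$ in each of the $2k$ probe variables $u$.

\item For all these choices, take all $J_0\subseteq Z\subseteq X$ with $|J_0|\le2j$ and $|Z|\le\ell^{37}$. Let $u$ and $(\zeta_i)_{i\in J_0}$ have entries in $\{0,\ldots,nw\}$, and put $g=\prod_{i\in J_0}(x_i-\zeta_iy_i)$. Place in $\mathcal F_S$ every product tensor on $S$ whose factor at $i\in S\setminus Z$ is $z\mapsto\varrho(u)[gz]$ and whose other factors are coordinate functionals.

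\item Let $\mathcal L$ consist of all product tensors obtained by cutting $N'$ into at most $2m$ intervals $S$ and choosing a member of $\mathcal F_S$ on each.
\end{enumerate}
We have $|\mathcal F_S|=2^{O(\ell^{38})}$ and $|\mathcal L|=2^{O(\ell^{42})}$.

Call $B$ {\em good} if, for every $X$ in item 3, every arc $\alpha$ and every $\nu\ge1$, each linear $\rho:A_X\to\CC[[t]]$ with $\rho\,\phi(\alpha)\equiv0\pmod{t^\nu}$ is nearly symmetric modulo $t^\nu$. This property depends only on the cells and on the vectors drawn in the blocks.

\begin{lemma}\label{le:good}
With probability at least $1-\gamma-2^{-k/4}$, all but a fraction at most $2^{-k/4}$ of the sets $B$ are good.
\end{lemma}

\begin{proof}
Fix $B$, $q$ and a range of consecutive cells in the first half. Let $X$ be the sites in this range or in $C_q$. Their cells have total length $\theta\in[2k\gamma,1]$. Form $k$ disjoint {\em extra blocks} by sending each site of $X$, independently, to each extra block with probability $\gamma/\theta$. The extra blocks and the blocks of $B$ are then exchangeable.

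The pairs of product forms on these $2k$ blocks define a map $\psi$ from $(\CC^2)^{\otimes2k}$ to the space $A$ of their union. For a set $B'$ of $k$ of the blocks, let $\Delta_{B'}$ be the image under $\psi\otimes\psi$ of the elements antisymmetric at every block of $B'$. Call $B'$ {\em essential} if $\Delta_{B'}$ is not contained in the sum of the other such spaces. At most $w^2$ sets are essential. So the set of extra blocks is essential with probability at most $w^2/\binom{2k}{k}$.

Now condition on the cells and on the vectors in the original blocks, and suppose $(\alpha,\nu,\rho)$ violates goodness on $X$. Decompose $E_X\otimes E_X$ into symmetric and antisymmetric parts at every site. Then $\rho\otimes\rho$ is nonzero modulo $t^\nu$ on a summand whose set $J$ of antisymmetric sites has size at least $j=k/\gamma$. The probability that $J$ meets every extra block in an odd number of sites is
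$$2^{-k}\sum_{i=0}^k(-1)^i\binom ki(1-2i\gamma/\theta)^{|J|}\ \ge\ 2^{-k}(1-2^ke^{-2k})\ \ge\ 2^{-k-1}.$$
In that event the summand is antisymmetric at every extra block $D$. The elements $x_D\otimes y_D-y_D\otimes x_D$ span $\bigwedge^2E_D$ as the vectors vary. Almost surely, therefore, $\rho\otimes\rho$ is nonzero modulo $t^\nu$ on their product times some $f\otimes f'$, where $f,f'$ are forms on the rest of $X$.

The map $\chi_f(h)=(\alpha\otimes\rho)(hf)\bmod t^\nu$ vanishes on $\ker\psi$, and so does $\chi_{f'}$. Hence $\chi_f\otimes\chi_{f'}$ factors through $\psi\otimes\psi$. It kills $\Delta_{B'}$ whenever $B'$ meets $B$, since $\alpha_b\otimes\alpha_b$ is symmetric. It does not kill the space of the extra blocks, which is thus essential.

A violation consequently has probability at most $2^{k+1}w^2/\binom{2k}k$. Summing over the at most $m(n^2/\gamma)^2$ ranges and pads gives at most $2^{-k/2}$. Apply Markov's inequality to the fraction of sets $B$ with a violation. Except with probability $\gamma$ no two sites share a cell, and then every interval comes from a range.
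\end{proof}

\begin{lemma}\label{le:span}
If the conclusion of Lemma~\ref{le:good} holds, then $y_{N\setminus N'}T$ lies in the span of $\mathcal L$ for almost all values of the remaining parameters.
\end{lemma}

\begin{proof}
We may assume $T'\neq0$. Let $W_S$ be the span of $\mathcal F_S$. We claim that $Pf$ is $B$-null whenever $P\in W_S^\perp$, $f\in E_{C_q}$ and $B$ is good.

Each short arc for $\phi$ imposes linear conditions on the finite-dimensional space $E_X$. Fix finitely many short arcs that impose them all. By the Cauchy--Binet formula, for almost every $\Pi$ and each of these arcs, $\det(\phi(\alpha)\Pi)$ has the least order of a maximal minor of $\phi(\alpha)$. The two matrices then have the same column span.

If $Pf$ is outside this span, some row of $(\phi(\alpha)\Pi)^{-1}$ has a pole on $Pf$. Write that row as $t^{-\nu}\rho$, where $\rho$ is integral and has a unit in its image. Then $1\le\nu\le2^{\ell^4}$ and
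$$\rho\,\phi(\alpha)\equiv0,\qquad\rho(Pf)\not\equiv0\pmod{t^\nu}.$$
Since $B$ is good, $\rho$ is nearly symmetric. These finitely many rows do not depend on the vectors $x_i,y_i$ with $i\in X$, so Lemma~\ref{le:center} applies almost surely.

Moreover, $\rho$ is a scalar multiple of a row $\varrho(\alpha)$. Each term of \eqref{eq:center}, evaluated at $Pf$, is thus a $\KK$-linear combination of values at $P$ of tensors as in item 4, with $u=\alpha$ and $\zeta_i\in\KK$. Those values are polynomials of degree at most $nw$ in each coordinate of $(u,\zeta)$. They vanish on the grid, hence identically. This contradicts $\rho(Pf)\not\equiv0$ and proves the claim.

Put $U=y_{N\setminus N'}T$. Given $P_q\in W_{S_q}^\perp$ on $m$ disjoint intervals, apply Lemma~\ref{le:null} to $T'$ and the forms $P_qy_{C_q}$. It gives $P_1\cdots P_mU=0$.

We finish by proving the following by induction on $r$. If a tensor $U$ on an interval is killed by every product of $r$ such forms, then it is spanned by concatenations of at most $2r$ members of the lists $\mathcal F_S$. For $r=0$ the hypothesis says $U=0$, and the empty interval is trivial. Otherwise number the sites $1,\ldots,p$. Let $\pi_i$ be a projection of $E_{[1,i]}$ with kernel $W_{[1,i]}^\perp$, and let $\pi_0=1$. Then
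$$U=U\circ\pi_p+\sum_{i=1}^pU\circ(\Theta_i\otimes\mathrm{id}),\qquad\Theta_i=\pi_{i-1}\otimes\mathrm{id}_{E_i}-\pi_i.$$
The first term belongs to $W_{[1,p]}$. A rank factorization writes $\Theta_i=\sum_sU_s(\cdot)\,g_s$, with
$$U_s\in W_{[1,i]}+W_{[1,i-1]}\otimes E_i^*,\qquad g_s\in W_{[1,i]}^\perp+W_{[1,i-1]}^\perp E_i.$$
The $i$th term is $\sum_sU_s\otimes g_sU$, and each $g_sU$ satisfies the hypothesis for $r-1$. Since $W_{\{i\}}=E_i^*$, each $U_s$ needs at most two intervals.
\end{proof}

The {\em bit size} of a rational array bounds the lengths of a common denominator and of the corresponding numerators.

\begin{theorem}\label{th:decomp}
Let $T$ be a rational tensor on $n$ sites, of bit size $\beta$, whose cut rank and site dimensions are at most $w$. Given $w$ and an oracle evaluating $T$ on rational product forms, a randomized algorithm writes $T$, with probability at least $2/3$, as a sum of $2^{O(\log^{42}(2nw))}$ rational product tensors. It runs in time $2^{O(\log^{42}(2nw))}\beta^{O(1)}$.
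\end{theorem}

\begin{proof}
We use the following sampling fact. Evaluation at $r$ independent random product forms is injective on any fixed space of tensors of dimension at most $r$. This holds almost surely for Gaussian coordinates, and with probability at least $1-nr/L$ for uniform coordinates in $\{1,\ldots,L\}$. Indeed, by the Schwartz--Zippel lemma, each sample shrinks a nonzero common kernel except with probability $n/L$.

In particular, $w$ random product forms on each side of a cut $X$ give, with high probability, a matrix $(T(fg))$ of rank $\dim A_X$. A maximal nonsingular submatrix provides a basis of $A_X$ made of product forms. It also gives the coordinates of any product form through at most $w$ oracle calls. This suffices to carry out the construction.

By Lemma~\ref{le:good}, with probability at least $0.9$ the cells are such that, for each choice of half, the lemma's conclusion has positive conditional probability. Fix such cells. Run items 2--5 independently $w$ times for each half. Let $\mathcal L^*$ consist of all products of a listed tensor on $N'$ and a listed tensor on $N\setminus N'$.

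The $w$ contractions $y_{N\setminus N'}T$ almost surely span $E_{N\setminus N'}T$, and likewise for the other half. The tensor $T$ belongs to the tensor product of these two spaces. By Lemma~\ref{le:span}, it is in the span of $\mathcal L^*$ for a set of parameters of positive measure.

Compute the kernels in item 3 by Cramer's rule, with pivots selected by Gaussian elimination. Wherever the generic pivots are nonzero, the members of $\mathcal L^*$ are fixed polynomials in the parameters, of degree $2^{O(\ell^{42})}$. Membership on a set of positive measure implies membership over the field of rational functions. It therefore holds wherever the pivots and one further nonzero minor, also of degree $2^{O(\ell^{42})}$, do not vanish. Random integers of $O(\ell^{42})$ bits achieve this with probability at least $0.99$.

Finally, evaluate $T$ and the members of $\mathcal L^*$ at $|\mathcal L^*|$ fresh product forms and solve for the coefficients. By the sampling fact, with high probability any solution is an identity of tensors. The numbers involved arise from a bounded number of nested determinants, products and linear systems, which gives the time bound.
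\end{proof}

\section{Linear attributions}\label{sec:attr}

A linear attribution is a tensor with $E_i=\CC^{\Omega_i}$. Product forms are product models, and expectation under a product distribution is a product tensor.

\subsection{From expected values to attributions}

\begin{theorem}\label{th:upper}
Let $I$ have a rational kernel of bit size $\beta$, with cut rank and domain sizes at most $w$. Given $w$ and an oracle for $I$ on product models, one can find, in randomized time $2^{O(\log^{42}(2nw))}\beta^{O(1)}$, rational numbers $c_s$ and rational product distributions $Z^s$ such that
$$I(F)=\sum_sc_s\,\EE[F(Z^s)]\quad\text{for every model }F.$$
The sum has $2^{O(\log^{42}(2nw))}$ terms.
\end{theorem}

\begin{proof}
Theorem~\ref{th:decomp} writes the kernel as a sum of products $\prod_iv_i(\omega_i)$. Each is the value at $z=0$ of $\prod_i(v_i(\omega_i)+z)$, a polynomial of degree $n$ in $z$. Interpolate it from $n+1$ integers $z$ large enough to make all factors positive. At these points it is a multiple of a product distribution.
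\end{proof}

\subsection{From reductions to cut rank}

\begin{theorem}\label{th:lower}
Let $I$ have cut rank $w\ge2$. Suppose a randomized algorithm outputs $I(F)$ with probability at least $2/3$ for every $F:\Omega\to\{0,1\}$, and accesses $F$ only through expected values under rational product distributions. If its queries have total length at most $L$ bits, then $L=\Omega(w/\log w)$.
\end{theorem}

\begin{proof}
Take a cut $X$ and a nonsingular $w\times w$ submatrix $H$ of the kernel. Give one party a Boolean function $F_1$ supported on the rows of $H$, and another a Boolean function $F_2$ supported on its columns. For $F=F_1F_2$ we have $I(F)=F_1^\top HF_2$.

Every query has answer $\EE[F_1]\,\EE[F_2]$. Both factors lie in $[0,1]$ and have denominators determined by the query. The parties can therefore simulate the algorithm with $O(L)$ bits of communication. Repeat it and fix the randomness. This gives a deterministic protocol with $c=O(L\log w)$ bits and error at most $\eta=1/(16(w+1))$ on uniform inputs.

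Some transcript rectangle has density at least $2^{-c-1}$ and error at most $4\eta$. Keep its rows with error at most $8\eta$, which are at least half. Choose at most $w+1$ of them that span the kept rows affinely, as vectors in $\{0,1\}^w$. At least half of the columns are answered correctly on all the chosen rows. Thus $F_1^\top HF_2$ is constant on a rectangle of density at least $2^{-c-3}$.

The direction spaces of its two sides are orthogonal under $H$, so their dimensions sum to at most $w$. An affine space of dimension $d$ contains at most $2^d$ Boolean vectors. Hence $2^{-c-3}4^w\le2^w$, and $c\ge w-3$.
\end{proof}

A {\em linear attribution method} assigns a linear attribution to each input, such as a list of domains, an instance, a feature and a distribution. We assume the domains are listed explicitly and the kernels are rational, of bit size quasi-polynomial in the input length. A {\em reduction to expected values} computes $I(F)$ for every rational model $F$ from an oracle for its expected values under product distributions. Its time is measured in the input length and the bit size of the values of $F$.

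\begin{theorem}\label{th:main}
A linear attribution method has a randomized quasi-polynomial time reduction to expected values if and only if
\begin{itemize}
\item[(i)] its cut rank is quasi-polynomially bounded, and
\item[(ii)] it can be evaluated on product models in randomized quasi-polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{th:upper}. Necessity of (i) is Theorem~\ref{th:lower}. For (ii), run the reduction on a product model and answer its queries by $\EE[F]=\prod_i\EE[F_i]$.
\end{proof}

\subsection{Decomposable models}

A {\em decomposable circuit} builds a model from rational single-feature functions by rational linear combinations and by binary products of subcircuits on disjoint feature sets. Linear models, decision trees, and deterministic and decomposable Boolean circuits have this form.

\begin{theorem}\label{th:circuits}
Under the hypotheses of Theorem~\ref{th:upper}, $I(F)$ can be computed in randomized time polynomial in $n$, $w$, $\beta$ and the size of a decomposable circuit for $F$.
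\end{theorem}

\begin{proof}
For the feature set $X$ of each gate, find a basis of $A_X$ made of product models, as in Theorem~\ref{th:decomp}. Compute the class of each gate in that basis, from the inputs upward. At a product gate, expand into at most $w^2$ product models and take their coordinates. At a sum gate, first multiply by the constant one on missing features. These operations are well defined because multiples of relations are relations. Gate values have polynomial bit size by decomposability, and hence so do their coordinates. The class of $F$ in $A_N$ determines $I(F)$.
\end{proof}

\noindent{\sc Remark.} With independent features, a power index is obtained from the array $Q$ by replacing ``$i\in S$'' with the point mass at $e_i$ and ``$i\notin S$'' with the law of $Y_i$, and adjoining one factor for $a$. Its cut rank is at most that of $Q$, with equality if no $Y_i$ equals $e_i$ almost surely. \qed

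\begin{example}
{\em \begin{itemize}
\item[(a)] \underline{\em Indices of \cite{BCM}}: Bernoulli indices have cut rank at most one, and cardinality-based indices have cut rank at most $n$.
\item[(b)] \underline{\em Order-independent summaries}: Give each feature an attribute in a commutative monoid with $w$ elements, and let $Q(S)$ be any function of the sum of the attributes in $S$. The cut rank is at most $w$, and dynamic programming evaluates the index on product models. The same holds if $Q(S)=u^\top\prod_{i\in S}H_i\,v$ for commuting $w\times w$ matrices $H_i$. Theorem~\ref{th:upper} applies to all these indices.
\item[(c)] \underline{\em Owen value} \cite{Owe}: The features are partitioned into groups, and groups not containing $a$ enter a coalition whole. A cut that splits $g$ such groups exposes a nonsingular diagonal submatrix of $Q$ of size $2^g$. Every reduction to expected values then takes time $\Omega(2^g/g)$.

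Here the obstacle persists for explicitly given models. In a monotone DNF, give each occurrence of a variable its own feature and group the copies. The result is read-once, so its expectations are easy. With $e$ all ones and $Y$ all zeros, the Owen values of a group sum to the Shapley value of the original variable, which is \#P-hard to compute \cite{LBKS}. \qed
\end{itemize}}
\end{example}

\section{Final remarks}\label{sec:final}

The characterization holds at the scale of quasi-polynomial time. We have not proved that polynomial cut rank gives a polynomial reduction for every model class, and the exponent $42$ makes the algorithm a theoretical one. Theorem~\ref{th:lower} concerns oracle reductions, so particular model classes may remain tractable for methods of large cut rank. The main question left open is whether Theorem~\ref{th:upper} holds with polynomial bounds.

\begin{thebibliography}{99}
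\bibitem{ASS} M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-$\Delta$ formulas. STOC, 2013.
\bibitem{ABBM} M. Arenas, P. Barcel\'o, L. Bertossi, M. Monet. On the complexity of SHAP-score-based explanations. {\em JMLR} 24, 2023.
\bibitem{BCM} P. Barcel\'o, R. Cominetti, M. Morgado. When is the computation of a feature attribution method tractable? arXiv preprint, 2025.
\bibitem{BBBKV} A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. {\em J. ACM} 47, 2000.
\bibitem{BSV} V. Bhargava, S. Saraf, I. Volkovich. Reconstruction algorithms for low-rank tensors and depth-3 multilinear circuits. STOC, 2021.
\bibitem{BS} V. Bhargava, D. Shringi. Faster \& deterministic FPT algorithm for worst-case tensor decomposition. ICALP, 2025.
\bibitem{ES} P. Eakin, A. Sathaye. Prestable ideals. {\em J. Algebra} 41, 1976.
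\bibitem{EL} L. Ein, R. Lazarsfeld. A geometric effective Nullstellensatz. {\em Invent. Math.} 137, 1999.
\bibitem{Has} J. H{\aa}stad. Tensor rank is NP-complete. {\em J. Algorithms} 11, 1990.
\bibitem{HAJR} F. Heidari, M. R. Arefin, L. Jaburi, G. Rabusseau. Tensor network datamodels for training data attribution. arXiv:2610.24721.
\bibitem{Hir} H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. {\em Ann. of Math.} 79, 1964.
\bibitem{HS} C. Huneke, I. Swanson. {\em Integral Closure of Ideals, Rings, and Modules}. Cambridge University Press, 2006.
\bibitem{Kal} G. Kalai. Algebraic shifting. In {\em Computational Commutative Algebra and Combinatorics}, 2002.
\bibitem{Kat} O. Katar. Cut rank of coalitional value tensors counts cross-cut Harsanyi interactions. arXiv:2611.41712.
\bibitem{LT} J. Lipman, B. Teissier. Pseudo-rational local rings and a theorem of Brian\c{c}on--Skoda about integral closures of ideals. {\em Michigan Math. J.} 28, 1981.
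\bibitem{LBKS} E. Livshits, L. Bertossi, B. Kimelfeld, M. Sebag. The Shapley value of tuples in query answering. arXiv:1904.08679.
\bibitem{Nis} N. Nisan. Lower bounds for non-commutative computation. STOC, 1991.
\bibitem{Owe} G. Owen. Values of games with a priori unions. In {\em Mathematical Economics and Game Theory}, 1977.
\bibitem{PSV} S. Peleg, A. Shpilka, B. L. Volk. Tensor reconstruction beyond constant rank. arXiv:2209.04177.
\bibitem{RT} C. Ramya, A. Tengse. On finer separations between subclasses of read-once oblivious ABPs. STACS, 2022.
\bibitem{Shp} A. Shpilka. Improved debordering of Waring rank. arXiv:2502.03150.
\bibitem{VLSS} G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. {\em JAIR} 74, 2022.
\end{thebibliography}

\end{document}
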